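\documentclass[runningheads,a4paper,12pt]{llncs}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\F}{\mathcal{F}}
\newcommand{\LF}{\mathcal{L}[\mathcal{F}]}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sA}{\mathfrak{A}}
\newcommand{\sB}{\mathfrak{B}}
\newcommand{\sE}{\mathfrak{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\p}[1]{\mathsf{#1}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\wow}{\mathrm{wow}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\pos}{\mathrm{pos}}

\title{Decision Problem of Layered Fragments of First-Order Modal Logic over Increasing Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decision Problem of Layered Fragments}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A first-order modal formula is \emph{layered} over a first-order fragment $\F$ if the part evaluated at any one world belongs to $\F$, older variables being read as constants, and each modal subformula receives at most one variable from that part. The one-variable case already contains the bundled fragment with $\Box\exists$ and $\Box\forall$. We consider increasing domain models over arbitrary frames, and relational fragments $\F$ with constants that satisfy mild closure conditions. The finite model property and the decidability of finite satisfiability pass from $\F$ to its layered fragment. Without equality, so does the decidability of satisfiability. With equality, if $\F$ contains the two-variable guarded fragment, the layered fragment is decidable exactly when $\F$ has the finite model property. With equality, satisfiability is \textsc{Tower}-complete over two-variable logic and $\mathbf{F}_4$-complete over the guarded fragment.
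\end{abstract}

\section{Intro}

In a bundled fragment of first-order modal logic, a quantifier may be used only together with a modality \cite{Wang}. Over increasing domain models, satisfiability is decidable for $\exists\Box+\forall\Box$ \cite{PRW}, and the main theorem of Liu \cite{Liu} gives the same for $\mathcal{L}_{\Box\exists\Box\forall}$, that is, $\Box\exists+\Box\forall$. Decidability was later proved for $\forall\Box+\Box\forall+\Box\exists$ and the loosely bundled fragment \cite{LPRW22,LPRW23}, and for $\exists\Box+\Box\exists$ \cite{JP}. These fragments let any number of variables cross a modality, but they can say little about a single world. Monodic fragments \cite{HWZ,WZ,AHKMW} make the opposite choice. A whole decidable first-order fragment is available at each world, but only one variable can cross a modality.

We show that the two freedoms can be combined. It suffices to impose the monodic restriction on the variables bound at the \emph{current} world. For each first-order \emph{base} $\F$ (Definition~\ref{def:base}) this gives a \emph{layered fragment} $\LF$. The table shows our results for increasing domain models. FMP stands for the finite model property.

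\begin{center}
\small
\begin{tabular}{|l|c|c|}
\hline
Base $\F$ & Satisfiability of $\LF$ & Finite satisfiability of $\LF$\\
\hline
any base without $=$ & decidable iff so for $\F$ & decidable iff so for $\F$\\
any base with $=$ & decidable if $\F$ has FMP & decidable iff so for $\F$\\
any base containing $\p{GF}^2_=$ & decidable iff $\F$ has FMP & decidable iff so for $\F$\\
\hline
two-variable, with or without $=$ & \textsc{Tower}-complete & the same problem\\
guarded, without $=$ & \textsc{Tower}-complete & the same problem\\
guarded, with $=$ & $\mathbf{F}_4$-complete & the same problem\\
two-variable with counting & undecidable & decidable\\
\hline
\end{tabular}
\end{center}

Liu's decidability result follows from the first line, applied to the one-variable base. The layered fragments in the last four lines contain both $\mathcal{L}_{\Box\exists\Box\forall}$ and the corresponding monodic fragments. The last line contrasts with the monodic case, where two-variable logic with counting is decidable \cite{AHKMW}. Our fragments do not contain $\exists\Box+\Box\exists$.

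Two natural relaxations are impossible. If two current variables may cross a modality, the two-variable base gives an undecidable logic \cite{KKZ}. Over constant domains, $\forall\Box$ alone is undecidable \cite{PRW}.

As far as we know, layered fragments have not been studied before, but several of our tools are borrowed. Replacing modal subformulas by unary predicates and sorting elements by type comes from the monodic method \cite{HWZ,WZ}. Naming the old elements at the next world comes from the tableaux of \cite{Wang,PRW,Liu}, and reserving a few elements of each type as witnesses for $\exists\Diamond$ follows \cite{LPRW23}. Theorem~\ref{thm:fo2} adapts the small model construction of \cite{GKV}, and nested counters go back to Stockmeyer \cite{Sto}.

\section{Languages}

Formulas are built from variables, constants, predicates of any arity, $\top$, $\bot$ and possibly equality. There are no other function symbols. All formulas are in positive normal form, so negation occurs only in front of atoms. Other uses of $\neg$, and $\to$, $\leftrightarrow$ and $\oplus$ (exclusive or), are abbreviations. We rename bound variables freely.

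\begin{definition}[Base]\label{def:base}
A \textbf{base} is a decidable set $\F$ of first-order sentences such that:
\begin{itemize}
\item[(B1)] $\F$ is closed under conjunction.
\item[(B2)] $\F$ is closed under renaming predicates and under substituting constants for constants, not necessarily injectively.
\item[(B3)] $\F$ contains all quantifier-free sentences and all sentences $\forall x\,\beta$ with $\beta$ quantifier-free.
\end{itemize}
In a base \textbf{with equality}, (B3) includes the sentences that use $=$. In a base \textbf{without equality}, no sentence uses $=$.
\end{definition}

The one-variable, two-variable, guarded and two-variable guarded fragments are bases without equality. We write them $\p{FO}^1$, $\p{FO}^2$, $\p{GF}$ and $\p{GF}^2$, and add a subscript $=$ for the versions with equality. As usual, no guard is needed to quantify the only free variable of a formula. Two-variable logic with counting, $\p{C}^2$, is a base with equality, the counting quantifiers being abbreviations. A base is \textbf{rich} if it contains $\p{GF}^2$, or $\p{GF}^2_=$ when it has equality.

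We use the following known facts. Every satisfiable sentence of $\p{FO}^2_=$ \cite{GKV} or of $\p{GF}_=$ \cite{Gra,BGO} has a model whose size is elementary in its length. The base $\p{C}^2$ lacks FMP, and its finite satisfiability problem is decidable \cite{PH}. Constants do not affect these facts, since they can be removed at elementary cost: fix which constants are equal, split each quantifier into its instances at constants and a quantifier over the other elements, and read atoms containing constants as new predicates.

\begin{definition}[Layered fragment]
The sentences of $\LF$ and the \textbf{modules} are defined by simultaneous induction.
\begin{itemize}
\item Suppose that $\psi(x,\bar y)$ becomes a sentence of $\LF$ when $x,\bar y$ are replaced by distinct new constants. Then $\forall\bar y\,\Box\psi(x,\bar y)$ is a box module and $\exists\bar y\,\Diamond\psi(x,\bar y)$ is a diamond module, in the variable $x$. The tuple $\bar y$ may be empty, and $x$ need not occur.
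\item Let $\alpha\in\F$, let $X_1,\dots,X_m$ ($m\ge0$) be unary predicates that are not negated in $\alpha$, and let $\mu_1(x),\dots,\mu_m(x)$ be modules. Replacing each atom $X_i(t)$ by $\mu_i(t)$ gives a sentence $\alpha[\mu_1,\dots,\mu_m]$ of $\LF$.
\end{itemize}
\end{definition}

A sentence is given together with its construction, written over a fixed finite alphabet. Its \textbf{depth} is the nesting depth of modules. By (B1) and (B2), $\LF$ is closed under conjunction and under substitution of constants, and these operations do not increase depth. Free variables of an input formula are read as constants.

For example,
\[
\forall a\,\Box\,\forall x\exists y\,\bigl(S(a,x,y)\land\Box\forall z\,(P(a,y,z)\to\Diamond Q(a,y,z))\bigr)
\]
belongs to $\mathcal{L}[\p{GF}^2]$. It is not monodic, and it is not built from the four bundles above.

In a formula of $\forall\Box+\Box\forall+\Box\exists$, the first-order part at each world has at most one quantifier, since $\forall y\Box$ and $\exists y\Diamond$ belong to modules. In $\exists\Box+\forall\Box$, quantifiers at the same world are never nested. So both fragments, and hence $\mathcal{L}_{\Box\exists\Box\forall}$, are contained in $\mathcal{L}[\p{FO}^1]$.

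\section{Semantics}

\begin{definition}[Increasing domain models]
A model is a tuple $\M=(W,R,D,\delta,\{V_w\}_{w\in W})$. Here $R$ is any binary relation on the set $W$ of worlds, each $\delta(w)$ is a non-empty subset of $D$, $wRv$ implies $\delta(w)\subseteq\delta(v)$, and $V_w$ interprets the predicates over $\delta(w)$. The \textbf{size} of $\M$ is $|W|+|D|$.
\end{definition}

\begin{definition}[Semantics]
At a world $w$, atoms are evaluated by $V_w$, equality is identity, quantifiers range over $\delta(w)$, and $\Box,\Diamond$ range over the $R$-successors of $w$. Variables and constants keep their values from world to world. A set of sentences is \textbf{satisfied in $\M$} if all its members are true at some world $w$ under one interpretation of the constants in $\delta(w)$. It is \textbf{(finitely) satisfiable} if it is satisfied in some (finite) model.
\end{definition}

For first-order sentences these are the usual notions. Since $\F\subseteq\LF$, decidability and FMP always pass from $\LF$ to $\F$, and we do not mention this direction again. The domain of a first-order structure $\sA$ is written $A$, and likewise for other letters.

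Let $\tow(0)=\wow(0)=1$, $\tow(k+1)=2^{\tow(k)}$ and $\wow(k+1)=\tow(\wow(k))$. Following \cite{Sch}, \textsc{Tower} is the class of problems decidable in time $\tow(e(n))$ with $e$ elementary. The strictly larger class $\mathbf{F}_4$ consists of the problems decidable in time $\wow(e(n))$ with $e$ a fixed iterate of $\tow$. Hardness refers to reductions running in time $e(n)$ of the respective kind.

\section{Decidability Results}

Throughout this section $\varphi=\alpha[\mu_1,\dots,\mu_m]$ is a sentence of $\LF$ of length at most $n$, and $C$ is its set of constants. The module $\mu_i(x)$ is $\forall\bar y\,\Box\psi_i(x,\bar y)$ or $\exists\bar y\,\Diamond\psi_i(x,\bar y)$. Thus $m+|C|\le n$, and every block $\bar y$ has length less than $n$. All structures interpret at least $X_1,\dots,X_m$ and $C$.

If $\M,w\vDash\varphi$, the \textbf{trace} of $w$ is the structure on $\delta(w)$ that interprets $X_i$ by $\{a\mid\M,w\vDash\mu_i(a)\}$ and all other symbols as at $w$. It is a model of $\alpha$.

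\begin{definition}[Demands and answers]
Let $\sB$ be a structure. We use its elements as constants, and in each $\psi_i$ we replace every $c\in C$ by its value in $\sB$. The set $\Gamma(\sB)$ consists of the sentences $\psi_i(b,\bar b)$, where $\mu_i$ is a box module, $b\in X_i^{\sB}$ and $\bar b$ is any tuple over $B$ of the right length. If the base has equality, $\Gamma(\sB)$ also contains $b\ne b'$ for all distinct $b,b'\in B$.

A \textbf{demand} of $\sB$ is a pair $(i,b)$, where $\mu_i$ is a diamond module and $b\in X_i^{\sB}$. An \textbf{answer} to it is a set $\Gamma(\sB)\cup\{\psi_i(b,\bar b)\}$ with $\bar b$ over $B$.
\end{definition}

If $\sB$ is finite, we identify an answer with its conjunction. This is a sentence of $\LF$ of smaller depth than $\varphi$.

\begin{lemma}\label{lem:glue}
If $\sB\vDash\alpha$ and every demand of $\sB$ has a satisfiable answer, then $\varphi$ is satisfiable. If moreover $\sB$ is finite and these answers have models of size at most $s$, then $\varphi$ has a model of size at most $1+|B|+n|B|s$.
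\end{lemma}

\begin{proof}
For each demand take a model, a world $v$ and an interpretation $h:B\to\delta(v)$ that make an answer true at $v$. Discard the worlds not reachable from $v$, so that every local domain includes $h(B)$.

We can arrange that $B\subseteq\delta(v)$ and $h$ is the identity. With equality, $h$ is injective and we rename elements. Without equality, take the domain disjoint from $B$ and add $B$ to every local domain. Let an atom hold of a tuple iff it held of the image of that tuple under $h\cup\mathrm{id}$. This map sends each new local domain onto the old one. By induction, the same equivalence then holds for every formula without equality.

Make the sets of worlds of these models disjoint and take their union. Add a root with domain $B$, with predicates and constants as in $\sB$, whose successors are the chosen worlds $v$. Every successor satisfies $\Gamma(\sB)$, and every demand is met by some successor. So $\mu_i(b)$ holds at the root whenever $b\in X_i^{\sB}$. Since the $X_i$ are not negated in $\alpha$, the root satisfies $\varphi$. The size bound holds because there are at most $n|B|$ demands.
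\qed
\end{proof}

We first treat bases without equality. Local domains may have to be infinite here, but only finitely many of their elements need names at the next world.

\begin{theorem}\label{thm:noeq}
Let $\F$ be a base without equality.
\begin{enumerate}
\item Satisfiability is decidable for $\LF$ iff it is decidable for $\F$. The same holds for finite satisfiability.
\item $\LF$ has FMP iff $\F$ has FMP.
\item If satisfiability for $\F$ is decidable in elementary time, then satisfiability for $\LF$ is in \textsc{Tower}.
\end{enumerate}
\end{theorem}

\begin{proof}
The \emph{colour} of an element is the set of those $X_i$ that contain it. A \emph{sketch} is a structure $\sE$ for $X_1,\dots,X_m$ and $C$ whose domain $E\supseteq C$ consists of at most $n+n2^n$ constants, each denoting itself. Let $t_e(x)$ be the conjunction of literals saying that $x$ has the colour of $e$. Put
\[
\alpha_{\sE}:=\alpha\land\bigwedge_{e\in E}t_e(e)\land\forall x\bigvee_{e\in E}t_e(x).
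\]
This sentence is in $\F$. We prove the following claim, and also its version with ``finitely satisfiable'' in all three places.
\begin{quote}
$\varphi$ is satisfiable iff there is a sketch $\sE$ such that $\alpha_{\sE}$ is satisfiable and every demand of $\sE$ has a satisfiable answer.
\end{quote}

Suppose that $\M,w\vDash\varphi$, with trace $\sA$. Let $E$ consist of $C$, coloured as in $\sA$, and $n$ new constants of each colour realized in $\sA$. Extend the interpretation of $C$ to a colour-preserving map $h:E\to A$. Under $h$, the structure $\sA$ satisfies $\alpha_{\sE}$.

Let $(i,e)$ be a demand. There are a tuple $\bar d$ over $A$ and a successor $v$ of $w$ with $\M,v\vDash\psi_i(h(e),\bar d)$. As $\bar d$ has length less than $n$, we can choose pairwise distinct constants $\bar e$ in $E\setminus(C\cup\{e\})$ with the colours of $\bar d$. Change $h$ so that it sends $\bar e$ to $\bar d$. The new map still preserves colours and is unchanged on $C$, so it makes $\Gamma(\sE)$ true at every successor of $w$. It also makes $\psi_i(e,\bar e)$ true at $v$. Hence this answer is satisfied in $\M$.

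Conversely, let $\sE$ be as in the claim and let $\sB\vDash\alpha_{\sE}$. Duplicating finitely many elements, we may assume that $E\subseteq B$, with each constant denoting itself. By the last two conjuncts of $\alpha_{\sE}$, there is a colour-preserving map $g:B\to E$ that is the identity on $E$. Let $(i,b)$ be a demand of $\sB$. Then $(i,g(b))$ is a demand of $\sE$. So some answer $\Gamma(\sE)\cup\{\psi_i(g(b),\bar e)\}$ is true at a world under an interpretation $h$. The substitution $g$ maps $\Gamma(\sB)$ into $\Gamma(\sE)$. Therefore $\Gamma(\sB)\cup\{\psi_i(b,\bar e)\}$ is true at that world under $h\circ g$. Lemma~\ref{lem:glue} gives a model of $\varphi$. Both directions preserve finiteness, so the claim is proved.

Answers have smaller depth than $\varphi$. Hence the claim gives recursive algorithms for (1), and gives (2) by induction on depth. Up to renaming there are elementarily many sketches, and the sentences $\alpha_{\sE}$ and the answers have length $2^{O(n^2)}$. The recursion has depth at most $n$. Under the assumption of (3), its running time is therefore at most $\tow(O(n))$.
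\qed
\end{proof}

With equality, elements cannot be duplicated, and a later world may impose an upper bound on their number. So we must shrink the trace without increasing the number of elements of any colour.

\begin{definition}[Types]
The \textbf{type} of an element of a structure records which of the $X_i$ contain it and which constants of $C$ denote it. There are at most $2^n$ types. Let $\#_t\sA$ be the number of elements of type $t$ in $\sA$. We write $\sB\sqsubseteq\sA$ if $\sB$ is finite and
\[
\min(n,\#_t\sA)\le\#_t\sB\le\#_t\sA\qquad\text{for every type }t.
\]
\end{definition}

\begin{lemma}\label{lem:answers}
Let $\M,w\vDash\varphi$, with trace $\sA$, and let $\sB\sqsubseteq\sA$. Then every demand of $\sB$ has an answer that is satisfied in $\M$.
\end{lemma}

\begin{proof}
Let $(i,b)$ be a demand, and choose $a\in A$ of the same type as $b$. There are a tuple $\bar d$ over $A$ and a successor $v$ of $w$ with $\M,v\vDash\psi_i(a,\bar d)$. The set formed by $a$ and $\bar d$ has at most $n$ elements. By the left inequality, there is a type-preserving injection $g$ of this set into $B$ with $g(a)=b$. By the right inequality, $g^{-1}$ extends to a type-preserving injection $h:B\to A$. In particular, $h$ respects the values of the constants in $C$. Under $h$, the set $\Gamma(\sB)$ is true at every successor of $w$, and $\psi_i(b,g(\bar d))$ is true at $v$.
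\qed
\end{proof}

A \textbf{size bound} for $\F$ is an increasing function $f$ with $f(s)>s$ such that every finitely satisfiable sentence of $\F$ of length at most $s$ has a model with at most $f(s)$ elements. A computable size bound exists iff finite satisfiability for $\F$ is decidable. This is the case if $\F$ has FMP, since finite satisfiability and unsatisfiability are both recursively enumerable.

\begin{lemma}\label{lem:gap}
Let $\F$ be a base with equality and with a computable size bound $f$. There is a computable increasing function $K$ with the following property. If $\sA\vDash\alpha$, and $\sA$ is finite or $\F$ has FMP, then $\alpha$ has a model $\sB\sqsubseteq\sA$ with $|B|\le K(n)$. If $f$ is elementary, then $K(n)\le\tow(2^{O(n)})$.
\end{lemma}

\begin{proof}
Each type $t$ is described by a quantifier-free formula $t(x)$. For $k\ge n$, let $\alpha_k$ be the conjunction of $\alpha$ and the following sentences, for all types $t$, each written with its own new constants:
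\begin{itemize}
\item a quantifier-free sentence saying that $\min(n,\#_t\sA)$ constants are pairwise distinct and have type $t$;
\item if $\#_t\sA\le k$, the sentence $\forall x\,\bigl(t(x)\to\bigvee_{1\le j\le\#_t\sA}x=d_{t,j}\bigr)$.
\end{itemize}
Then $\alpha_k\in\F$, and its length is at most $(2^nk)^c$ for an absolute constant $c$. An expansion of $\sA$ satisfies $\alpha_k$. So $\alpha_k$ is finitely satisfiable under either assumption.

Put $k_0=n$, $k_{s+1}=f((2^nk_s)^c)$ and $K(n)=k_{2^n+1}$. There are $2^n+1$ disjoint intervals $(k_s,k_{s+1}]$ with $s\le2^n$, so one of them contains none of the numbers $\#_t\sA$. For this $s$, take a model $\sB$ of $\alpha_{k_s}$ with at most $k_{s+1}$ elements. The lower bounds on $\#_t\sB$ are part of $\alpha_{k_s}$. So is the upper bound when $\#_t\sA\le k_s$. For every other type we have $\#_t\sB\le k_{s+1}<\#_t\sA$. Thus $\sB\sqsubseteq\sA$.

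If $f$ is elementary, each step from $k_s$ to $k_{s+1}$ costs a bounded number of exponentials. This gives the last statement.
\qed
\end{proof}

\begin{theorem}\label{thm:eq}
Let $\F$ be a base with equality.
\begin{enumerate}
\item Finite satisfiability is decidable for $\LF$ iff it is decidable for $\F$.
\item $\LF$ has FMP iff $\F$ has FMP. In that case satisfiability for $\LF$ is decidable.
\item If $\F$ has FMP and an elementary size bound, then satisfiability for $\LF$ is in $\mathbf{F}_4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of the assumptions on $\F$ provides a computable size bound. Let $K$ be as in Lemma~\ref{lem:gap}. Answers over a structure with at most $K(n)$ elements have length at most $H(n):=K(n)^{cn}$, for a suitable constant $c$. Define
\[
g_0(n)=1+K(n),\qquad g_{d+1}(n)=1+K(n)+nK(n)\,g_d(H(n)).
\]
We show by induction on $d$ that if $\varphi$ has depth at most $d$ and is satisfied in $\M$, and $\M$ is finite or $\F$ has FMP, then $\varphi$ has a model of size at most $g_d(n)$.

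Let $\sA$ be the trace of a world satisfying $\varphi$. Lemma~\ref{lem:gap} gives a model $\sB\sqsubseteq\sA$ of $\alpha$ with $|B|\le K(n)$. If $d=0$, there are no demands. Otherwise, by Lemma~\ref{lem:answers}, each demand has an answer satisfied in $\M$. By the induction hypothesis, this answer has a model of size at most $g_{d-1}(H(n))$. In both cases Lemma~\ref{lem:glue} gives the required model.

This proves the transfer of FMP. The decision procedures inspect all models of size at most $g_n(n)$. In case (3), $K$ and $H$ are bounded by a fixed iterate of $\tow$. Hence $g_n(n)$ is bounded by $O(n)$ iterations of $\tow$ on $n$, and so by $\wow(O(n))$. The search takes time elementary in this bound.
\qed
\end{proof}

We shall see that the bound in (3) is optimal for the guarded fragment. For two-variable logic it can be lowered.

\begin{theorem}\label{thm:fo2}
Satisfiability for $\mathcal{L}[\p{FO}^2_=]$ is in \textsc{Tower}.
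\end{theorem}

\begin{proof}
It suffices to obtain the conclusion of Lemma~\ref{lem:gap} with an elementary $K$, because then $g_n(n)\le\tow(O(n))$.

Expand $\sA$ to a model of a Scott normal form $\forall x\forall y\,\gamma\land\bigwedge_{j=1}^q\forall x\exists y\,\gamma_j$ that implies $\alpha$. Here $\gamma$ and the $\gamma_j$ are quantifier-free. Repeating conjuncts, we may assume $n\le q=O(n)$. The \emph{1-type} of an element, and the \emph{2-type} of a pair, is the set of atoms with constants from $C$ that it satisfies, equalities included. The number $p$ of 1-types is elementary in $n$. For each $a\in A$ and each $j$, fix a witness $w_j(a)$ for $\exists y\,\gamma_j$.

Put $k_0=1$ and $k_{s+1}=qpk_s+3q$. Choose $s\le p$ so that no 1-type has its number of realizations in $(k_s,k_{s+1}]$. Call an element a \emph{king} if its 1-type has at most $k_s$ realizations. Values of constants are kings. The \emph{court} consists of the kings and their witnesses, and there are at most $qpk_s$ of these witnesses. So the 1-type of any non-king has more than $3q$ realizations outside the court. Choose disjoint sets $D_0,D_1,D_2$ outside the court, each consisting of $q$ numbered elements of every such 1-type.

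Let $B$ be the union of the court and $D_0,D_1,D_2$. Start with the substructure induced on $B$, and change it as follows. Let $b\in B$ be a non-king such that $w_j(b)$ is neither $b$ nor a king. Let $b'$ be the $j$-th element with the 1-type of $w_j(b)$, taken from $D_0$ if $b$ is in the court and from $D_{i+1\bmod3}$ if $b\in D_i$. Give $(b,b')$ the 2-type of $(b,w_j(b))$.

No pair is changed twice. No 1-type and no pair containing a king is changed. Hence all witnesses are present in the resulting structure $\sB$. Every 2-type in $\sB$ is realized in $\sA$, so $\forall x\forall y\,\gamma$ holds too, and $\sB\vDash\alpha$. Each 1-type keeps either all its realizations or at least $n$ of them, and gains none. As 1-types refine types, $\sB\sqsubseteq\sA$. Finally, $|B|\le(q+1)pk_p+3qp$ is elementary in $n$.
\qed
\end{proof}

The loosely bundled fragment \cite{LPRW22} consists of the positive Boolean combinations $\theta$ of formulas $\exists\bar x\forall\bar y\,\chi$, where $\chi$ is a positive Boolean combination of literals and formulas $\Box\theta'$, $\Diamond\theta'$ with $\theta'$ loosely bundled.

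\begin{corollary}
Over increasing domain models, $\mathcal{L}_{\Box\exists\Box\forall}$, $\exists\Box+\forall\Box$, $\forall\Box+\Box\forall+\Box\exists$ and the loosely bundled fragment remain decidable when equality is added.
\end{corollary}

\begin{proof}
The first three are contained in $\mathcal{L}[\p{FO}^1_=]$, and we reduce the fourth to it. Pad all blocks $\bar x$ to a common length $k$, and let $\lambda:=\bigwedge_{j\le k}\Box^j\Diamond\top$. The translation $*$ fixes literals, commutes with $\land$ and $\lor$, and is given by
\[
(\exists\bar x\forall\bar y\,\chi)^*:=\exists x_1\Box\cdots\exists x_k\Box\,\forall\bar y\,\Box\chi^*,\qquad
(\triangle\theta)^*:=\triangle(\lambda\land\theta^*)\quad\text{for }\triangle\in\{\Box,\Diamond\}.
\]
A model of $\theta$ yields one of $\lambda\land\theta^*$ if each world is replaced by a path of $k+2$ copies of itself.

Conversely, take a model of $\lambda\land\theta^*$. For each world $w$ satisfying $\lambda$, fix a path $w=w^0,\dots,w^{k+1}$. Form a new model on the worlds satisfying $\lambda$, in which $w$ has the domain of $w^k$, and the predicates and successors of $w^{k+1}$, suitably restricted. Its domains are increasing. By simultaneous induction, if $\theta^*$ held at $w$, or $\chi^*$ held at $w^{k+1}$ of elements of $\delta(w^k)$, then $\theta$, respectively $\chi$, now holds at $w$.
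\qed
\end{proof}

\section{Undecidability Results}

We now show that for rich bases with equality, FMP is necessary for decidability. We begin with two tools that are also used in the next section.

Let $\sigma\in\F$, and call its constants $\bar a=a_1,\dots,a_k$ \textbf{parameters}. Add unused parameters so that $k$ is at least the largest arity in $\sigma$. Let $\rho$ be the conjunction, over the predicates $P$ of $\sigma$, of
\[
\forall x\,\bigl((\eta\land\Box\eta)\lor(\neg\eta\land\Box\neg\eta)\bigr),\qquad\text{where }\eta=P(x,a_1,\dots,a_s)
\]
and $s+1$ is the arity of $P$. Reading the parameters as variables, define the sentence
\[
\sigma^{\ell}:=\bigwedge_{j<\ell}\Box^j\bigl(\Diamond\top\land\forall\bar a\,\Box(\sigma\land\rho)\bigr)\ \in\ \LF.
\]

\begin{lemma}\label{lem:chain}
If $\sA\vDash\forall\bar a\,\sigma$, then $\sigma^\ell$ holds at a single reflexive world carrying $\sA$.

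If $\M,w\vDash\sigma^\ell$, then there are structures $\sA_0,\dots,\sA_\ell$ with $\delta(w)=A_0\subseteq\dots\subseteq A_\ell$ such that, for $1\le j\le\ell$:
\begin{itemize}
\item $\sA_j\vDash\sigma$ for all values of the parameters in $A_{j-1}$;
\item (persistence) an atom over a predicate of $\sigma$, with first argument in $A_j$ and all other arguments in $A_{j-1}$, has the same truth value in $\sA_j,\dots,\sA_\ell$.
\end{itemize}
We call such a sequence a \textbf{chain} for $\sigma$ of length $\ell$.
\end{lemma}

\begin{proof}
At a single reflexive world the modalities have no effect. For the second statement, the conjuncts $\Box^j\Diamond\top$ give a path $w=w_0,\dots,w_\ell$. Let $\sA_j$ be the structure at $w_j$. The sentence $\rho$ gives persistence for one step. It can be applied repeatedly because the domains increase.
\qed
\end{proof}

A \textbf{tiling system} $\mathcal{T}$ is a finite set of tiles with a horizontal relation $\mathcal{H}$, a vertical relation $\mathcal{V}$ and a distinguished tile $t_0$. A tiling of $\N^2$, or of a square $\{0,\dots,m-1\}^2$, must respect both relations and put $t_0$ at $(0,0)$. We use the standard encoding of computations (see \cite{BGG}). From a deterministic Turing machine and an input one computes, in polynomial time, a system that tiles $\N^2$ if the machine does not halt, and fails to tile some square of side $O(s+1)$ if it halts within $s$ steps. In particular, it is undecidable whether a system tiles $\N^2$.

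A binary relation between current elements cannot be passed to the next world. Our second tool avoids the need for this: a single new element stores a successor relation on old elements. Let $\sigma_{\mathcal{T}}\in\p{GF}^2_=$ be the conjunction of the following sentences, with parameters $a,b,c$.
\begin{itemize}
\item[(L1)] $\exists x\,\p{Emp}(x)\land\forall x\,(\p{Emp}(x)\to\neg\p{In}(x,a))$.
\item[(L2)] $\forall x\,(\p{In}(x,a)\lor\exists y\,\p{Ext}(x,y,a))$.
\item[(L3)] $\forall x\forall y\,(\p{Ext}(x,y,a)\to\chi)$, where $\chi$ is the conjunction of
\begin{align*}
&\p{Last}(y,a), &&\p{In}(y,b)\to\p{In}(x,b)\lor b=a,\\
&\p{Emp}(x)\to\p{First}(y,a), &&\p{First}(x,b)\to\p{First}(y,b),\\
&\p{Last}(x,b)\to\p{Next}(y,b,a), &&\p{Next}(x,b,c)\to\p{Next}(y,b,c).
\end{align*}
\item[(L4)] $\forall x\,\tau$, where $\tau$ says that $T_t(x,a,b)$ holds for exactly one tile $t$, that $\p{First}(x,a)$ implies $T_{t_0}(x,a,a)$, and that $\p{Next}(x,a,b)$ implies
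\[
\bigvee_{(s,t)\in\mathcal{H}}\bigl(T_s(x,a,c)\land T_t(x,b,c)\bigr)\ \land\bigvee_{(s,t)\in\mathcal{V}}\bigl(T_s(x,c,a)\land T_t(x,c,b)\bigr).
\]
\end{itemize}
We say that $x$ \textbf{lists} $u_0,\dots,u_{m-1}$ if $\p{First}(x,u_0)$ holds and $\p{Next}(x,u_i,u_{i+1})$ holds for all $i<m-1$.

\begin{lemma}\label{lem:list}
\begin{enumerate}
\item If $\mathcal{T}$ tiles $\N^2$, then $\forall abc\,\sigma_{\mathcal{T}}$ has a model $\mathfrak{N}$ with domain $\N$.
\item In a chain for $\sigma_{\mathcal{T}}$ of length $\ell$, let $1\le j\le\ell$ and let $u_0,\dots,u_{m-1}\in A_{j-1}$ be distinct, with $m\ge1$. Then $\sA_j$ has elements $x_0,\dots,x_m$ such that $\p{Emp}(x_0)$, $\p{Ext}(x_i,x_{i+1},u_i)$ for all $i<m$, and $x_m$ lists $u_0,\dots,u_{m-1}$. Moreover, $\mathcal{T}$ tiles the square of side $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix a bijection between $\N$ and the finite repetition-free sequences over $\N$. Give $\p{Emp}$, $\p{In}$, $\p{First}$, $\p{Last}$ and $\p{Next}$ their evident meanings for the sequence in the first argument. Let $\p{Ext}(x,y,a)$ say that $y$ is $x$ followed by $a$. Let $\pos_x(a)$ be the position of $a$ in $x$, counted from $0$, or $0$ if $a$ does not occur. Let $T_t(x,a,b)$ say that the tile at $(\pos_x(a),\pos_x(b))$ is $t$. Then (L1)--(L4) hold.

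(2) We choose $x_i$ so that every $b\in A_{j-1}$ with $\p{In}(x_i,b)$ is among $u_0,\dots,u_{i-1}$. Sentence (L1) gives $x_0$. Since the $u_i$ are distinct, $\p{In}(x_i,u_i)$ fails. So (L2) gives $x_{i+1}$, and (L3) preserves the condition. By induction, (L3) also gives $\p{Last}(x_{i+1},u_i)$ and shows that $x_{i+1}$ lists $u_0,\dots,u_i$. Put at $(i,i')$ the tile $t$ with $T_t(x_m,u_i,u_{i'})$. By (L4), this is a tiling.
\qed
\end{proof}

\begin{theorem}\label{thm:undec}
Let $\F$ be a rich base with equality. Satisfiability for $\LF$ is decidable iff $\F$ has FMP.
\end{theorem}

\begin{proof}
One direction is in Theorem~\ref{thm:eq}. Suppose that $\iota\in\F$ is satisfiable but has no finite model. Given $\mathcal{T}$, choose the symbols of $\sigma_{\mathcal{T}}$ disjoint from those of $\iota$, and consider $\iota\land\sigma_{\mathcal{T}}^1\in\LF$.

Suppose that $\mathcal{T}$ tiles $\N^2$. By the L\"owenheim--Skolem theorem, $\mathfrak{N}$ can be expanded to a model of $\iota$. So the sentence is satisfiable by Lemma~\ref{lem:chain}. Conversely, a model of the sentence gives a chain in which $A_0$ is infinite. By Lemma~\ref{lem:list}, $\mathcal{T}$ tiles every square, and by K\"onig's lemma it tiles $\N^2$.
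\qed
\end{proof}

\begin{corollary}
For $\mathcal{L}[\p{C}^2]$, satisfiability is undecidable and finite satisfiability is decidable.
\end{corollary}

\section{Hardness Results}

For each lower bound we compute from $\mathcal{T}$ and $n$, in time polynomial in $|\mathcal{T}|+n$, a sentence with two properties. It is satisfiable if $\mathcal{T}$ tiles $\N^2$. If it is satisfiable, then $\mathcal{T}$ tiles the square of side $\tow(n)$, respectively $\wow(n)$. This proves hardness for \textsc{Tower}, respectively $\mathbf{F}_4$: take a machine for a problem in the class, make it loop when it accepts, and apply the encoding above.

\begin{theorem}\label{thm:tower}
For every rich base $\F$, satisfiability for $\LF$ is \textsc{Tower}-hard.
\end{theorem}

\begin{proof}
We use parameters $a,b,c,d$. For $k<n$ put
\[
\kappa_k:=C_k(x,a)\land B_k(x,a),\qquad
\xi_k:=O_k(x,y,a)\land\bigl(B_k(y,a)\leftrightarrow(B_k(x,a)\oplus C_k(x,a))\bigr),
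\]
and let $\beta_k(x,y)$ be the conjunction of
\begin{align*}
S_k(a,b)\land M_k(a)&\to C_k(x,b)\land O_k(x,y,b),\\
S_k(a,b)\land\neg M_k(a)&\to(C_k(x,b)\leftrightarrow\kappa_k)\land(O_k(x,y,b)\leftrightarrow\xi_k),\\
M_k(a)&\to(M_{k+1}(x)\leftrightarrow\kappa_k)\land(S_{k+1}(x,y)\leftrightarrow\xi_k).
\end{align*}
Let $\sigma\in\p{GF}^2$ be the conjunction of $S_0(a,a)\land M_0(a)$, of (L4), of
\[
\forall x\,\bigl((S_n(a,b)\land M_n(a)\to\p{First}(x,b))\land(S_n(a,b)\land\neg M_n(a)\to\p{Next}(x,a,b))\bigr),
\]
and, for each $k<n$, of
\[
\forall x\exists y\,S_{k+1}(x,y),\qquad\forall x\forall y\,(S_{k+1}(x,y)\to\beta_k(x,y)),\qquad\beta_k(c,d).
\]
The required sentence is $\sigma^{n+1}$.

Suppose that $\mathcal{T}$ tiles $\N^2$. On the domain $\N$, let $S_k(x,y)$ mean $y\equiv x+1$ and let $M_k(x)$ mean $x\equiv-1$, both modulo $\tow(k)$. With $i=a\bmod\tow(k)$, let $B_k(x,a)$ say that bit $i$ of $x$ is $1$. Let $C_k(x,a)$ mean $x\equiv-1$ and let $O_k(x,y,a)$ mean $y\equiv x+1$, both modulo $2^i$. Interpret $\p{First}$, $\p{Next}$ and the $T_t$ by taking $a\bmod\tow(n)$ as the position of $a$. This structure satisfies $\sigma$ for all values of the parameters, so $\sigma^{n+1}$ is satisfiable.

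Conversely, take a chain of length $n+1$. A \emph{$k$-ruler} is a sequence $a_0,\dots,a_{t-1}$, with $t=\tow(k)$, such that $S_k(a_i,a_{i+1\bmod t})$ holds for all $i$, and $M_k(a_i)$ holds iff $i=t-1$. Given a $k$-ruler, put $\val(x)=\sum\{2^i\mid B_k(x,a_i)\}$.

Suppose that $\beta_k(x,y)$ holds for all $a,b$ on the ruler. By induction on $i$, its first two lines show that $C_k(x,a_i)$ holds iff $\val(x)\equiv-1$, and $O_k(x,y,a_i)$ holds iff $\val(y)\equiv\val(x)+1$, both modulo $2^i$. Its third line then gives
\begin{equation}\label{eq:val}
M_{k+1}(x)\iff\val(x)\equiv-1,\qquad S_{k+1}(x,y)\iff\val(y)\equiv\val(x)+1\pmod{2^t}.
\end{equation}

We claim that for $k\le n$, some sequence in $A_k$ is a $k$-ruler in every $\sA_j$ with $j>k$. For $k=0$, any element of $A_0$ will do. Assume the claim for some $k<n$. In $\sA_{k+1}$, every $x$ has some $y$ with $S_{k+1}(x,y)$, and \eqref{eq:val} applies to this pair. So $\val$ takes all $2^t$ values on $A_{k+1}$. Choose one element of each value, in increasing order. By persistence, the values do not change in $\sA_j$ for $j>k+1$. There the conjunct $\beta_k(c,d)$ gives \eqref{eq:val} for all pairs of chosen elements. So they form a $(k+1)$-ruler.

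In $\sA_{n+1}$ every element lists the $n$-ruler. As in Lemma~\ref{lem:list}, (L4) gives a tiling of the square of side $\tow(n)$.
\qed
\end{proof}

In that proof each modal step gains one exponential. With guarded formulas and equality, two steps gain a whole tower. One world builds many nested counters, which work provided that no counter value is duplicated. The next world excludes duplicates by using lists to bound the number of elements.

\begin{theorem}\label{thm:f4}
Satisfiability for $\mathcal{L}[\p{GF}_=]$ is $\mathbf{F}_4$-hard.
\end{theorem}

\begin{proof}
The parameters are $p,a,b,c,u,u',v,v',v''$. A subscript $a$ on a predicate stands for two further last arguments $p,a$. Thus $\p{Sort}_a(x)$ is $\p{Sort}(x,p,a)$, and $\p{Succ}_b(x,y)$ is $\p{Succ}(x,y,p,b)$. Let $\sigma\in\p{GF}_=$ be the conjunction of $\sigma_{\mathcal{T}}$ and (G1)--(G6) below. The first three describe the counters.
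\begin{itemize}
\item[(G1)] $\exists x\,(\p{Zero}_a(x)\land\p{Sort}_a(x))\land\forall x\,\bigl(\p{Sort}_a(x)\to\exists y\,(\p{Succ}_a(x,y)\land\p{Sort}_a(y))\bigr)$.
\item[(G2)] $\forall xy\,\bigl(\p{Succ}_b(x,y)\to(\p{Next}(p,a,b)\to\exists z\,(\p{Car}^1_a(z,x,y)\land\p{Zero}_a(z)))\bigr)$.
\item[(G3)] For $\epsilon\in\{0,1\}$, read also as a truth value,
\begin{multline*}
\forall zxy\,\Bigl(\p{Car}^\epsilon_a(z,x,y)\to\bigl(\p{Bit}(y,z)\leftrightarrow(\p{Bit}(x,z)\oplus\epsilon)\bigr)\land{}\\
\exists z'\bigl(\p{All}(z,z',x,y)\land\p{Succ}_a(z,z')\land\p{Sort}_a(z')\land(\p{Zero}_a(z')\lor\gamma_\epsilon)\bigr)\Bigr),
\end{multline*}
where $\gamma_0:=\p{Car}^0_a(z',x,y)$ and
\[
\gamma_1:=(\p{Bit}(x,z)\land\p{Car}^1_a(z',x,y))\lor(\neg\p{Bit}(x,z)\land\p{Car}^0_a(z',x,y)).
\]
\end{itemize}
The other three bound the number of elements.
\begin{itemize}
\item[(G4)] $\p{Zero}_a(u)\land\p{Zero}_a(v)\to u=v$.
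\item[(G5)] $\forall x\,(\p{Emp}(x)\to\p{Sub}_a(x))\land\forall xy\,\bigl(\p{Ext}(x,y,u)\to(\p{Sub}_a(x)\land\p{Sort}_a(u)\to\p{Sub}_a(y))\bigr)$.
\item[(G6)] The following formulas, each prefixed with $\forall x$:
\begin{align*}
&\p{First}(x,u)\to\p{Dbl}(x,u,u),\\
&\p{Dbl}(x,u,v)\land\p{Next}(x,u,u')\land\p{Next}(x,v,v')\land\p{Next}(x,v',v'')\to\p{Dbl}(x,u',v''),\\
&\p{First}(x,u)\land\p{Next}(x,u,v)\to\p{Exp}(x,u,v),\\
&\p{Exp}(x,u,v)\land\p{Next}(x,u,u')\land\p{Dbl}(x,v,v')\to\p{Exp}(x,u',v'),\\
&\p{First}(x,u)\land\p{Next}(x,u,v)\land\p{First}(p,a)\to\p{Tow}_a(x,v),\\
&\p{Tow}_a(x,v)\land\p{Next}(p,a,b)\land\p{Exp}(x,v,v')\to\p{Tow}_b(x,v'),\\
&\p{Tow}_a(x,v)\to\neg\p{Sub}_a(x).
\end{align*}
\end{itemize}
The required sentence is the conjunction of $\sigma^{2n+1}$ and the statement that three new constants are pairwise distinct.

\smallskip
\emph{A model from a tiling.} Suppose that $\mathcal{T}$ tiles $\N^2$. We expand the structure $\mathfrak{N}$ of Lemma~\ref{lem:list}. Let $\p{All}$ be the full relation, and let $\p{Bit}(x,z)$ say that bit $z$ of $x$ is $1$. Let $\p{Dbl}(x,u,v)$ say that $u,v$ occur in $x$ at positions $s,2s$ for some $s$. Let $\p{Exp}(x,u,v)$ say the same with $s,2^s$. Given $p$ and $a$, put $t=\tow(\pos_p(a))$ and define:
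\begin{itemize}
\item $\p{Sort}_a=\{0,\dots,t-1\}$, $\p{Zero}_a=\{0\}$, and $\p{Succ}_a$ is the cyclic successor on $\p{Sort}_a$;
\item $\p{Car}^\epsilon_a(z,x,y)$ iff $z<t$, $y\equiv x+1\pmod{2^t}$, and $\epsilon$ is the carry entering bit $z$ when $x$ is incremented, the carry entering bit $0$ being $1$;
\item $\p{Sub}_a(x)$ iff all entries of $x$ lie in $\p{Sort}_a$;
\item $\p{Tow}_a(x,v)$ iff $v$ occurs in $x$ at position $t$.
\end{itemize}
If $\p{Tow}_a(x,v)$ holds, then $x$ has at least $t+1$ distinct entries. This gives the last line of (G6). The other conjuncts follow directly from the definitions, using that $\p{Next}(p,a,b)$ implies $\tow(\pos_p(b))=2^t$. By Lemma~\ref{lem:chain}, the sentence is satisfiable.

\smallskip
\emph{A tiling from a model.} Take a chain of length $\ell=2n+1$ with $|A_0|\ge3$. We show that, for finite $m\ge1$,
\begin{equation}\label{eq:grow}
\text{if }j+3\le\ell\text{ and }|A_j|\ge m,\text{ then }|A_{j+2}|\ge\tow(m-1).
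\end{equation}
By Lemma~\ref{lem:list}, some $p\in A_{j+1}$ lists distinct elements $a_0,\dots,a_{m-1}$ of $A_j$ in $\sA_{j+1}$. By persistence, it does so in all later structures. Fix this $p$. Let $S_i$ and $Z_i$ be the extensions of $\p{Sort}_{a_i}$ and $\p{Zero}_{a_i}$ in $\sA_{j+2}$. Membership in these sets persists to $\sA_{j+3}$, where their elements may be used as parameters. So (G4) gives $|Z_i|\le1$. By (G1), $Z_i$ consists of exactly one element, and it lies in $S_i$.

Next we show that $|S_i|\le\tow(i)$. Otherwise take distinct $u_0,\dots,u_{\tow(i)}\in S_i$, and work in $\sA_{j+3}$. Lemma~\ref{lem:list} and (G5) give an element $x$ that lists them and satisfies $\p{Sub}_{a_i}(x)$. By three inductions on $s$, the first six lines of (G6) give
\[
\p{Dbl}(x,u_s,u_{2s}),\qquad\p{Exp}(x,u_s,u_{2^s}),\qquad\p{Tow}_{a_s}(x,u_{\tow(s)})
\]
whenever the indices of the $u$'s are at most $\tow(i)$. For $s=i$, this contradicts the last line of (G6).

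Now work in $\sA_{j+2}$. We prove by induction on $i<m$ that $|S_i|=\tow(i)$, and that $\p{Succ}_{a_i}$ restricted to $S_i$ is a single directed cycle through $S_i$. For $i=0$, this follows from (G1) and $|S_0|\le1$.

Assume it for some $i<m-1$, and let $t=\tow(i)$. Enumerate $S_i$ along the cycle as $z_0,\dots,z_{t-1}$, starting from the element of $Z_i$. Put $\val(x)=\sum\{2^s\mid\p{Bit}(x,z_s)\}$. Suppose that $\p{Succ}_{a_{i+1}}(x,y)$ holds. Then (G2) gives $\p{Car}^1_{a_i}(z_0,x,y)$. When (G3) is applied at $z_s$ with $s<t-1$, its witness must be $z_{s+1}$, which is not in $Z_i$. So the correct carry is passed through all of $z_0,\dots,z_{t-1}$, and each bit of $y$ is checked. Hence $\val(y)\equiv\val(x)+1\pmod{2^t}$.

By (G1), $S_{i+1}$ is non-empty and each of its elements has a successor in it. So $\val$ takes all $2^t$ values on $S_{i+1}$. Since $|S_{i+1}|\le2^t$, it takes each value exactly once. Thus $\p{Succ}_{a_{i+1}}$ is a single cycle on $S_{i+1}$. This completes the induction, and the case $i=m-1$ gives \eqref{eq:grow}.

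Finally, $|A_0|\ge\wow(0)+2$, and $\tow(\wow(k)+1)=2^{\wow(k+1)}\ge\wow(k+1)+2$. So \eqref{eq:grow} gives $|A_{2k}|\ge\wow(k)+2$ for all $k\le n$. Lemma~\ref{lem:list}, applied in $\sA_{2n+1}$, shows that $\mathcal{T}$ tiles the square of side $\wow(n)$.
\qed
\end{proof}

Combining Theorems~\ref{thm:noeq}--\ref{thm:fo2} with Theorems~\ref{thm:tower} and~\ref{thm:f4} gives the exact bounds.

\begin{corollary}
Over increasing domain models, satisfiability is \textsc{Tower}-complete for $\mathcal{L}[\p{FO}^2]$, $\mathcal{L}[\p{FO}^2_=]$ and $\mathcal{L}[\p{GF}]$, and $\mathbf{F}_4$-complete for $\mathcal{L}[\p{GF}_=]$. All four fragments have the finite model property.
\end{corollary}

\end{document}
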